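# Optimal Synchronization Rate of Heterogeneous Oscillator Networks with Long Resonant Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long coupling delays make synchronized oscillations slow to recover from perturbations: in a fixed network, the relaxation rate falls as $\tau^{-3}$. Numerical optimization suggests that heterogeneous, nonreciprocal networks are more stable, but not how much they can gain. Here, we determine the optimum at long delay. We consider $M$ identical limit-cycle oscillators with diffusive coupling, nonnegative weights, indegrees in a fixed positive window, and a delay that is a multiple of the period. Under a stability condition that always holds for identity coupling, the best rate is asymptotic to $c_MH/\tau^2$, where $H$ measures the spread of inverse indegrees. The constant $c_M$ is independent of the oscillator, with $c_2=\pi$ and $c_M=\ln M+O(\ln\ln M)$. For reciprocal networks, the constant is at most $2\pi$. Networks to which the generalized master stability function applies exactly, including homogeneous and master-slave ones, have rate $O(\tau^{-3})$.

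---

*Introduction*—A delay line stores a perturbation and returns it to the network one round trip later. Long delays therefore slow the recovery of collective oscillations even when they do not destabilize them. Sieber *et al.* [1] showed that a periodic orbit of a fixed system satisfying their long-delay stability conditions attracts at a rate $O(\tau^{-3})$.

Whether network design can overcome this slowdown is a natural question for the master stability function (MSF) [2]. Most delayed versions of the MSF assume equal indegrees [3,4]. Barioni, Montanari, and Motter [5] recently extended it to networks whose adjacency and indegree matrices can be triangularized simultaneously, with a prescribed minimal indegree. Their numerical optimization produced directed, degree-heterogeneous networks, pointing to heterogeneity and nonreciprocity as resources for synchronization. The size of the attainable gain was left open. Limits valid for all networks have been derived for a different problem, that of noisy consensus with delayed self-terms [6].

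In this Letter, we find the attainable gain for identical synchronization at long resonant delay. Heterogeneity, with weights tuned to the delay, raises the rate from order $\tau^{-3}$ to order $\tau^{-2}$. Nonreciprocity supplies a further factor of order $\ln M$. No nonnegative network with indegrees in the prescribed window does better. Both gains occur only outside the class for which the MSF of Ref. [5] is exact. Proofs are given in the Supplemental Material (SM).

*Design problem for delay-coupled networks*—Consider the smooth system

$$\dot{\mathbf x}_j(t)=\mathbf f(\mathbf x_j(t))+\sum_{l=1}^M A_{jl}\,\mathbf h\big(\mathbf x_j(t),\mathbf x_l(t-\tau)\big),\tag{1}$$

where $A_{jl}\ge0$, self-links are allowed, and $\mathbf h(\mathbf x,\mathbf x)=0$. The indegrees $d_j=\sum_lA_{jl}$ form the diagonal matrix $\Delta$. They lie in a fixed window $[d_-,d_+]$, with $0<d_-<d_+$.

The isolated oscillator has a linearly stable limit cycle $\mathbf x^*$ of period $T$. We take $\tau$ to be a multiple of $T$, so that $\mathbf x_j=\mathbf x^*$ solves Eq. (1) for every $A$. For the coupling $\mathbf h=\mathbf x_l(t-\tau)-\mathbf x_j(t)$, this resonance is forced. Indeed, subtracting the equations of two synchronized nodes with different indegrees gives $\mathbf x(t-\tau)=\mathbf x(t)$.

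Let $C(t)$ be the Jacobian of $\mathbf h$ with respect to its second argument along $\mathbf x^*$. The variational equation is

$$\dot{\boldsymbol\eta}_j(t)=\mathrm D\mathbf f\,\boldsymbol\eta_j(t)+C\sum_lA_{jl}\big[\boldsymbol\eta_l(t-\tau)-\boldsymbol\eta_j(t)\big].\tag{2}$$

The *synchronization rate* is $r=-\lambda_{\max}$, where $\lambda_{\max}$ is the largest real part of a Floquet exponent after one copy of the neutral exponent $0$ is removed. As in Ref. [5], longitudinal perturbations are included. We write $r_M(\tau)$ for the supremum of $r$ over all admissible $M$-node networks.

We need one condition on the oscillator. Let $X_\alpha$ be the monodromy matrix of the undelayed master stability equation $\dot{\boldsymbol\xi}=(\mathrm D\mathbf f-\alpha C)\boldsymbol\xi$. Let $\Lambda(\alpha)$ be the exponent that continues the neutral one from $\alpha=0$.

**(S)** *We have $\Lambda(\alpha)=-\beta\alpha+O(\alpha^2)$ with $\beta>0$. Moreover, $X_\alpha$ has spectral radius below $1$ for every $\alpha\neq0$ in the disk $\mathcal D=\{|\alpha-d_+|\le d_+\}$.*

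For identity coupling ($C=I$), we have $X_\alpha=e^{-\alpha T}X_0$, so (S) always holds, with $\beta=1$. This covers the Stuart-Landau model of Ref. [5] at resonant delays. For any other coupling with $\beta>0$, (S) holds when $d_+$ is small enough, because $\operatorname{Re}\alpha\ge|\alpha|^2/(2d_+)$ on $\mathcal D$.

*Optimal rate at long delay*—Node $j$ follows a slowly varying input phase with a lag $v_j=1/(\beta d_j)$. The available spread of lags is

$$H=\frac1\beta\Big(\frac1{d_-}-\frac1{d_+}\Big).\tag{3}$$

In the space-time picture of delayed systems [7], a lag makes the stored perturbation drift. Equal lags merely translate it, to leading order. Unequal lags pull its copies apart, so that weak links between nodes can average it away.

To make this precise, write $A=\Delta(I+Q/\tau)$ and $V=\operatorname{diag}(v_j)$. The matrix $Q$ is a Markov generator: its off-diagonal entries are nonnegative and its rows sum to zero. On the slow time $\theta=t/\tau^2$, the relevant spectrum is that of

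$$\partial_\theta\mathbf u+V\partial_x\mathbf u=Q\mathbf u,\qquad x\in\mathbb R/\mathbb Z.\tag{4}$$

Define its spectral gap by

$$\Gamma(Q,V)=-\sup\{\operatorname{Re}\sigma:\ \sigma\in\operatorname{spec}(Q-2\pi ikV),\ k\in\mathbb Z\},\tag{5}$$

where one zero eigenvalue at $k=0$ is omitted. Let $c_M$ be the supremum of $\Gamma$ over all $M\times M$ generators and all $v_j\in[0,1]$. Our central result is the following (SM, Secs. SI–SIV).

**Result 1.** *Under (S), for every fixed $M\ge2$,*

$$\lim_{\tau\to\infty,\ \tau\in T\mathbb N}\tau^2\,r_M(\tau)=c_MH.\tag{6}$$

*Here $c_2=\pi$ and, for all sufficiently large $M$,*

$$\ln M-25\ln\ln M\le c_M\le\ln M+\ln\ln M+10.\tag{7}$$

For $M=2$, the limit is attained by

$$A=\begin{pmatrix}d_-&0\\0&d_+\end{pmatrix}\begin{pmatrix}1-\kappa&\kappa\\ \kappa&1-\kappa\end{pmatrix},\qquad\kappa=\frac{\pi H}{\tau}.\tag{8}$$

Equation (4) is then the Goldstein-Taylor model at its known optimal flip rate [8]. Because $\kappa$ depends on $\tau$, there is no conflict with Ref. [1].

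*Roles of heterogeneity and nonreciprocity*—The two resources act on different factors of Eq. (6) (SM, Sec. SII).

**Result 2.** *Assume (S), and let $\tau\to\infty$ through multiples of $T$.*

*(a) If $A$ and $\Delta$ are simultaneously triangularizable, then $r\le O(\tau^{-3})$, uniformly in $M$. For identity coupling, $r\le(2\pi^2+o(1))/(d_-^2\tau^3)$.*

*(b) For reciprocal networks ($A=A^\top$) of any fixed size, $\limsup\tau^2r\le2\pi H$.*

Part (a) covers all degree-homogeneous networks and all master-slave networks within the window. For identity coupling, the two-node network (8) beats every one of them by a factor of at least $(1-o(1))(1-d_-/d_+)\,d_-\tau/(2\pi)$. Part (b) shows that unbounded growth with $M$ requires nonreciprocity.

*Limit at finite delay*—For identity coupling, the upper bound needs neither a limit nor a ceiling on the indegrees (SM, Sec. SIII).

**Result 3.** *Let $C=I$, $\tau\in T\mathbb N$, and $(d_-\tau)^{-1/2}\le\epsilon<1/5$. Every nonnegative $M$-node network with indegrees at least $d_-$ satisfies*

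$$r\le\frac{\ln(80M/\epsilon)}{(1-5\epsilon)\,d_-\tau^2}.\tag{9}$$

The reason is that a loop of $n$ links returns a signal between the times $n\tau$ and roughly $n(\tau+1/d_-)$. These intervals leave gaps until $t\approx d_-\tau^2$. In a gap, the decaying modes must cancel the neutral one, which they can do only while $Me^{-rt}\gtrsim1$. Trace formulas have been used in a similar way to limit the spectral gaps of chaotic flows [9].

*Constructing near-optimal networks*—Equation (4) describes a particle on a circle whose velocity is set by a Markov chain. With velocities $0$ and $1$, its position can be randomized in a time slightly longer than $1$. A clock that repeats this operation would introduce slowly decaying oscillations of its own. We remove them by restarting the clock at a random time, with a distribution taken from the statistics of permutations without long cycles. This yields a gap $\gamma$ with $e^{\gamma}\gamma^{O(1)}$ states (SM, Sec. SIV).

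The resulting networks use only the two indegrees $d_\pm$. Their self-links can be removed at the price of tripling $M$ (SM, Sec. SII).

*Conclusion*—At long resonant delay, heterogeneity improves the synchronization rate by one power of $\tau$, and nonreciprocity by a further logarithm of the size. The first gain needs only two nodes. The second is asymptotic, with $\tau\to\infty$ taken first, and our construction is far too large for practical use. The condition $d_->0$ is essential, since an input-free leader driving an acyclic network has a delay-independent rate. We do not treat negative weights or nonidentical phase-locked states, such as the laser states of Ref. [5]. The exact values of $c_M$ for $M\ge3$ remain open.

---

# SUPPLEMENTAL MATERIAL

Zeros and eigenvalues are counted with multiplicity. A scalar added to a matrix stands for that multiple of the identity.

## SI. Reduction to the transport problem

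In this section, we prove Eq. (6).

**Equation for the slow exponents.** Since $\tau\in T\mathbb N$, a Floquet solution with exponent $s$ obeys $\boldsymbol\eta(t-\tau)=e^{-s\tau}\boldsymbol\eta(t)$. Equation (2) then becomes an ordinary differential equation with coupling matrix $L(s)=\Delta-e^{-s\tau}A$.

We use the standard fact [10] that the Floquet exponents, with their algebraic multiplicities, are the zeros of $\det(e^{sT}-\mathcal X(s))$, where $\mathcal X(s)$ is the monodromy matrix of this ordinary equation. Triangularizing $L(s)$ at each $s$ turns this determinant into

$$\prod_{\alpha\in\operatorname{spec}L(s)}\det(e^{sT}-X_\alpha).\tag{S1}$$

Exponents are defined modulo $2\pi i/T$, and we take $|\operatorname{Im}s|\le\pi/T$.

Fix $K$, and call $s$ *slow* if $\operatorname{Re}s\ge-K\tau^{-2}$. Every eigenvalue $\alpha$ of $L(s)$ satisfies $|\alpha-d_j|\le d_j|e^{-s\tau}|$ for some $j$. For slow $s$, it therefore lies within $O(1/\tau)$ of $\mathcal D$. If $s$ is also an exponent, some such $X_\alpha$ has the eigenvalue $e^{sT}$, of modulus at least $1-o(1)$. Condition (S) and compactness force $\alpha\to0$ and $s\to0$, uniformly over networks.

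Let $a(s)=-s/\beta+O(s^2)$ be the local inverse of $\Lambda$. For small $s$,

$$\det(e^{sT}-X_\alpha)=(\alpha-a(s))\,u(s,\alpha),$$

with $u$ analytic. By (S) and the simplicity of the neutral multiplier of $X_0$, the function $u(0,\cdot)$ has no zero in $\mathcal D$. For large $\tau$, the slow exponents are thus exactly the small slow zeros of $\det(L(s)-a(s))$. With $A=\Delta(I+Q/\tau)$, they solve

$$\det\big(E(s)-Q\big)=0,\qquad E_j(s)=\tau\big[e^{s\tau}(1-a(s)/d_j)-1\big],\tag{S2}$$

where $E=\operatorname{diag}(E_j)$. For fixed $k\in\mathbb Z$ and bounded $\sigma$,

$$E\Big(\frac{2\pi ik}{\tau}+\frac{\sigma}{\tau^2}\Big)=\sigma+2\pi ikV+O(1/\tau).\tag{S3}$$

We also need two elementary properties of $\Gamma$. First, $\Gamma(HQ,v+HV)=H\,\Gamma(Q,V)$ for real $v$, so the supremum of $\Gamma$ over the admissible lags is $c_MH$. Second, $c_M$ is nondecreasing in $M$, because we can add a state with no incoming transitions and an arbitrarily large exit rate.

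**Every gap is attained.** Fix $Q$ and $\Delta$, and let $0<\gamma<\Gamma(Q,V)$. The network $A=\Delta(I+Q/\tau)$ is nonnegative for large $\tau$. Suppose that, along a sequence $\tau\to\infty$, it has a nonneutral exponent $s$ with $\operatorname{Re}s\ge-\gamma\tau^{-2}$.

By Gershgorin's theorem applied to Eq. (S2), some $E_j(s)$ is bounded. Pass to a subsequence on which $j$ is fixed and $E_j\to\mu$. Since $s\to0$, we have $e^{s\tau}\to1$. After passing to a further subsequence, one of two cases holds.

*1) $\tau s$ is bounded*—Then $e^{s\tau}=1+O(1/\tau)$, so we may assume that $s=2\pi ik/\tau+\sigma/\tau^2$ with $k$ fixed and $\sigma$ convergent. By Eq. (S3), the limit of $\sigma$ is an eigenvalue of $Q-2\pi ikV$ with real part at least $-\gamma$. It must be the simple zero eigenvalue at $k=0$. By Hurwitz's theorem, exactly one zero of Eq. (S2) converges to it. That zero is the neutral exponent, a contradiction.

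*2) $|\tau s|\to\infty$*—The difference

$$E_l-E_j=\tau e^{s\tau}a(s)(1/d_j-1/d_l)$$

diverges unless $l$ belongs to $J=\{l:d_l=d_j\}$. Dividing each row $l\notin J$ of Eq. (S2) by $E_l$ shows that $\mu$ is an eigenvalue of the principal submatrix $Q_J$. The same division shows that every eigenvalue of $Q_J$ is a limit of eigenvalues of $Q-2\pi ik(V-v_j)$ as $k\to\infty$. Hence $\operatorname{Re}\mu\le-\Gamma$.

On the other hand, $s'=s+\gamma\tau^{-2}$ has $\operatorname{Re}s'\ge0$. By (S), $a(s')\notin\mathcal D\setminus\{0\}$, so $|1-a(s')/d_j|\ge1$. Therefore

$$|1+E_j/\tau|=e^{\tau\operatorname{Re}s}\,|1-a(s)/d_j|\ge1-\gamma/\tau-O(\tau^{-2}).$$

This gives $\operatorname{Re}\mu\ge-\gamma$, again a contradiction.

It follows that $\liminf\tau^2r_M\ge c_MH$.

**No network does better.** Take $M$-node networks with $\tau\to\infty$ and $\tau^2r\ge\gamma>0$. Their generators $Q_\tau$ may be unbounded, so we work with the stochastic matrices $R_\tau=(1-Q_\tau)^{-1}$. Along a subsequence, $R_\tau\to R$ and $V_\tau\to V$. For all large $\lambda$, the matrix

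$$S(\lambda)=\lambda R\,[1+(\lambda-1)R]^{-1}=\lim_\tau\lambda(\lambda-Q_\tau)^{-1}$$

is stochastic. Since it stays bounded as $\lambda\to\infty$, the matrix $R$ has no nontrivial Jordan block at $0$. Thus $S(\lambda)$ tends to the projection $\Pi$ onto the range of $R$ along its kernel.

The matrix $\Pi$ is stochastic and idempotent. It therefore factors as $\Pi=UW$, with $WU=I_m$ and $m=\operatorname{rank}R$. Here the rows of $W$ are the stationary distributions of the closed classes of $\Pi$, and $U$ contains the absorption probabilities. Both factors are nonnegative with unit row sums.

The matrix $\bar R=WRU$ is invertible, and $R=U\bar RW$. Set $\bar Q=1-\bar R^{-1}$ and $\bar V=WVU$. Because

$$WS(\lambda)U=\lambda(\lambda-\bar Q)^{-1}=1+\bar Q/\lambda+O(\lambda^{-2})$$

is stochastic, $\bar Q$ is a generator. Entrywise, $\bar V$ lies between $(\min_j v_j)I_m$ and $(\max_j v_j)I_m$, so it is diagonal with admissible entries.

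By Eq. (S3) and the identity $\det(1+XY)=\det(1+YX)$,

$$\begin{aligned}\det R_\tau\,\det(E-Q_\tau)&\to\det\big[1+R(\sigma-1+2\pi ikV)\big]\\&=\det\bar R\,\det(\sigma+2\pi ik\bar V-\bar Q),\end{aligned}\tag{S4}$$

locally uniformly in $\sigma$ for each $k$. By Hurwitz's theorem, each zero of the limit attracts as many rescaled exponents as its multiplicity. Hence

$$\gamma\le\Gamma(\bar Q,\bar V)\le c_mH\le c_MH,$$

which completes the proof of Eq. (6).

## SII. Special classes of networks

**Two nodes.** Let $q_1$ and $q_2$ be the transition rates, $\bar q$ their mean, and $w=\pi(v_1-v_2)$, so that $|w|\le\pi$. Up to an imaginary shift, the eigenvalues of $Q-2\pi ikV$ are

$$-\bar q\pm\sqrt{\bar q^2-k^2w^2+ikw(q_1-q_2)}.$$

Taking $k=1$ gives $\Gamma\le\bar q-\sqrt{\max(\bar q^2-\pi^2,0)}\le\pi$. The choice $q_1=q_2=w=\pi$ has $\Gamma=\pi$. Thus $c_2=\pi$, and Eq. (8) attains the limit.

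**Simultaneously triangularizable networks.** In this case,

$$\det(L(s)-a(s))=\prod_j\big(\tilde d_j-a(s)-\nu_je^{-s\tau}\big),$$

where the $\tilde d_j$ are the indegrees in some order and the $\nu_j$ are the eigenvalues of $A$. The product vanishes at $s=0$. One factor is therefore $d-a(s)-de^{-s\tau}$, with $d\in[d_-,d_+]$.

By Eq. (S3) and Rouché's theorem, this factor has a zero $s=2\pi i/\tau+O(\tau^{-2})$. It satisfies

$$\tau\operatorname{Re}s=-\ln|1-a(s)/d|=O(\tau^{-2}).$$

For identity coupling, $a(s)=-s$, and the middle expression equals $-(2\pi^2+o(1))/(d\tau)^2$. This proves Result 2(a).

**Reciprocal networks.** Suppose that reciprocal networks satisfy $\tau^2r\ge\gamma>2\pi H$ along a sequence. Construct $(\bar Q,\bar V)$ as in Sec. SI, so that $\Gamma(\bar Q,\bar V)\ge\gamma$. Note that Eq. (S4) also holds with $E$ replaced by $\sigma+2\pi ikV_\tau$.

The matrix $\Delta^{1/2}Q_\tau\Delta^{-1/2}$ is symmetric. By Eq. (S4) at $k=0$, for large $\tau$ it has a simple zero eigenvalue, and all its other eigenvalues lie below $-2\pi H$.

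Let $v$ be the midpoint of the interval of admissible lags. The diagonal perturbation $-2\pi i(V_\tau-v)$ has norm at most $\pi H$. By the Bauer-Fike theorem and continuity, $Q_\tau-2\pi i(V_\tau-v)$ has an eigenvalue of modulus at most $\pi H$. Equation (S4) at $k=1$ then gives $\Gamma(\bar Q,\bar V)\le\pi H$, a contradiction. This proves Result 2(b).

**Networks without self-links.** Replace each node by three copies. Give weight $A_{jj}/2$ to each link between distinct copies of $j$, and weight $A_{jl}/3$ to each link from a copy of $l\ne j$ to a copy of $j$. The indegrees are unchanged, and $\det(L(s)-a(s))$ is multiplied by

$$\prod_j\big(d_j-a(s)+\tfrac12A_{jj}e^{-s\tau}\big)^2.$$

This factor has no small slow zeros for large $\tau$, so the slow exponents are unchanged.

## SIII. Upper bound at finite delay

In this section, we prove Result 3 and the upper bound in Eq. (7).

We measure time in units of $\tau$. The indegrees are then at least $D=d_-\tau>25$, and the rate is $g=r\tau$, which we may assume positive. Since $X_\alpha=e^{-\alpha T}X_0$, the function (S1) is divisible by

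$$\chi(s)=\det(s+\Delta-e^{-s}A).$$

Every zero of $\chi$ satisfies $|s+d_j|\le d_j|e^{-s}|$ for some $j$, so the only zero with $\operatorname{Re}s\ge0$ is $s=0$. Among the zeros $s_i$ of $\chi$ in the whole plane, $0$ is therefore simple, and all others have $\operatorname{Re}s_i\le-g$.

**Counting the zeros.** Bounding the determinant by the product of its absolute row sums gives

$$|\chi(s)|\le(2e^{|s|})^M\prod_j(1+d_j).$$

The matrix $e^{-1}(1+\Delta)^{-1}A$ has spectral radius at most $e^{-1}$, so $|\chi(1)|\ge(1-e^{-1})^M\prod_j(1+d_j)$. Jensen's formula on the circle $|s-1|=e\rho$ now yields

$$\#\{i:|s_i-1|\le\rho\}\le M(\ln4+1+e\rho)\le6M\rho,\qquad\rho\ge1.\tag{S5}$$

**Trace formula.** For $\operatorname{Re}s>0$,

$$\ln\chi(s)=\sum_j\ln(s+d_j)-\sum_{n\ge1}\frac{e^{-ns}}n\operatorname{tr}\big[(s+\Delta)^{-1}A\big]^n.$$

Each trace is a nonnegative combination of products $\prod_{i=1}^n(s+d_{j_i})^{-1}$. Such a product is the Laplace transform of $t^{n-1}\int e^{-t\sum_iy_id_{j_i}}dy$, where the integral is over the unit simplex. Hence $\chi'/\chi$ is the Laplace transform of

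$$\Phi(t)=\sum_je^{-d_jt}+\sum_{1\le n<t}\int t\,(t-n)^{n-1}e^{-x(t-n)}\,\mu_n(dx),\tag{S6}$$

where the $\mu_n$ are finite nonnegative measures on $[D,\infty)$.

Hadamard's factorization gives $-(\chi'/\chi)'=\sum_i(s-s_i)^{-2}$. The left side is the transform of $t\Phi(t)$, and the terms on the right are the transforms of $te^{s_it}$. On the line $\operatorname{Re}s=1$, the series converges absolutely and is $O(1+|s|^2)$, by Eq. (S5). Fourier inversion therefore gives $\Phi(t)=\sum_ie^{s_it}$ as distributions on $t>0$.

Let $\varphi$ be the triangular probability density on $[t_0,t_0+2\epsilon]$, with $t_0>0$. For $\operatorname{Re}s\le-g$,

$$\Big|\int\varphi(t)e^{st}dt\Big|=e^{t_0\operatorname{Re}s}\Big|\frac{e^{\epsilon s}-1}{\epsilon s}\Big|^2\le e^{-gt_0}\min\Big(1,\frac{9}{\epsilon^2|s-1|^2}\Big).$$

By Eq. (S5), the last factor sums over the zeros to at most $36M/\epsilon$. The trace formula thus extends to $\varphi$ by mollification, and

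$$\Big|\int\varphi\,\Phi\,dt-1\Big|\le\delta,\qquad\delta=\frac{36M}{\epsilon}e^{-gt_0}.\tag{S7}$$

The same bound holds for the translate $\varphi(t-\epsilon)$.

**Gap between returns.** Set $n_0=\lfloor(1-4\epsilon)D\rfloor$ and $t_0=n_0+1-3\epsilon$. On $[t_0,t_0+3\epsilon]$, only terms with $n\le n_0$ occur in Eq. (S6). Each exponential and each integrand there has logarithmic derivative at most

$$\frac{n_0}{1-3\epsilon}-D\le-\epsilon D\le-\frac1\epsilon.$$

Hence $\Phi(t+\epsilon)\le\Phi(t)/e$ on the support of $\varphi$. Equation (S7) gives $1-\delta\le(1+\delta)/e$, so $\delta>0.46$ and $e^{gt_0}\le80M/\epsilon$. Since $t_0\ge(1-5\epsilon)D$, Eq. (9) follows.

Finally, apply Eqs. (6) and (9) to any oscillator with identity coupling, and let $d_+\to\infty$. This gives $c_M\le\ln(80M/\epsilon)/(1-5\epsilon)$ for every $0<\epsilon<1/5$. The choice $\epsilon=1/\ln M$ proves the upper bound in Eq. (7).

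## SIV. Construction of networks with logarithmic gain

In this section, we prove the lower bound in Eq. (7). Let $\gamma$ be a large integer, and set

$$m=\gamma^4,\qquad n=\gamma^4+\gamma^3,\qquad N=\gamma^{10},\qquad q=mN.$$

We build a Markov chain in which every state has exit rate $q$ and velocity $v\in\{0,1\}$. Gershgorin's theorem excludes eigenvalues with $\operatorname{Re}\sigma>0$, so we work in the strip $-\gamma\le\operatorname{Re}\sigma\le0$. To each visit to a state of velocity $v$, we assign the factor

$$z_v=\frac{q}{q+\sigma+2\pi ikv},\qquad|z_v|\le z_*=(1-\gamma/q)^{-1}.$$

The *weight* of a random path is the expected product of its factors.

**Segments.** Let $Y$ be Poisson with mean $m$. Put $Z=\max(n-Y,1)$ and $b(z)=\mathbb E\,z^Z$. A segment of type $v$ visits $n$ states of velocity $v$ and then $Z$ states of velocity $1-v$. It is realized by a directed path of $2n$ states in which the $n$th state jumps to a random position in the second half. The two types have weights

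$$\zeta_0=z_0^n\,b(z_1),\qquad\zeta_1=z_1^n\,b(z_0).$$

Both are bounded in modulus by $B=z_*^n\,b(z_*)\geq1$. Since $Z\le n-m+|Y-m|$, we have $n+\mathbb EZ\le m(1+3/\gamma)$. Also, $\ln B=(n+\mathbb EZ)\gamma/q+O(\gamma^2/N^2)$. Thus

$$B^N\le e^{\gamma+4}.\tag{S8}$$

We next show that the two weights differ essentially by a phase. Realize $Y$ as the number of arrivals up to time $1/N$ in a Poisson process of rate $q$, and let $G$ be the $n$th arrival time. With $\lambda=\sigma+2\pi ikv$,

$$\mathbb E\,e^{-\lambda(G-1/N)}=z_v^ne^{\lambda/N}.$$

Given $Y=y<n$, the conditional expectation is $z_v^{n-y}$. On the event $Y\ge n$, the exponential has modulus at most $1$. By the Chernoff bound,

$$|b(z_v)-z_v^ne^{\lambda/N}|\le3\,\mathbb P(Y\ge n)\le3e^{-\gamma^2/3}.$$

Since $z_*^n\le2$, it follows that

$$|\zeta_0-e^{2\pi ik/N}\zeta_1|\le12e^{-\gamma^2/3}.\tag{S9}$$

**Blocks.** A block draws $j$ uniformly from $\{0,\dots,N-1\}$. It then runs $j$ segments of type $0$, followed by $N-j$ segments of type $1$. Its weight is

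$$p=\frac1N\sum_{j=0}^{N-1}\zeta_0^{\,j}\zeta_1^{N-j}.$$

If $N$ does not divide $k$, then $\sum_je^{2\pi ijk/N}=0$, and Eq. (S9) gives $|p|\le12NB^Ne^{-\gamma^2/3}$.

If $k$ is a nonzero multiple of $N$, then $\sigma$ or $\sigma+2\pi ik$ has imaginary part at least $\pi N$ in modulus. The corresponding factor obeys $|z_v|\le z_*(1+\pi^2/m^2)^{-1/2}$. Every segment visits both velocities, so

$$|p|\le B^N(1+\pi^2/m^2)^{-N/2}\le B^Ne^{-\gamma^2}.$$

Together with Eq. (S8), these bounds show that, for large $\gamma$,

$$|p|\,B^N<1\qquad\text{for all }k\ne0.\tag{S10}$$

**Restart time.** Define coefficients $\rho_\ell>0$ by

$$\rho(\zeta)=\sum_{\ell\ge0}\rho_\ell\zeta^\ell=\exp\Big(\sum_{i=1}^{N-1}\frac{\zeta^i}{i}\Big).$$

Classically, $\rho_\ell$ is the probability that a random permutation of $\ell$ objects has no cycle of length $N$ or more [11]. We have $\rho_\ell=1$ for $\ell<N$. Differentiating gives $\ell(\rho_{\ell-1}-\rho_\ell)=\rho_{\ell-N}$ for $\ell\ge N$, so the sequence is nonincreasing.

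Set $\Theta=eB^N(1+\ln N)$ and $K=\lceil3N\Theta\rceil$. On the disk $|\zeta|\le Be^{1/N}$, we have $e^{-\Theta}\le|\rho(\zeta)|\le e^{\Theta}$. Consequently,

$$\sum_{\ell\ge K}\rho_\ell B^\ell\le e^{-K/N}\rho(Be^{1/N})\le e^{-2\Theta}<e^{-\Theta},$$

and therefore

$$\sum_{\ell<K}\rho_\ell\zeta^\ell\ne0\qquad\text{for }|\zeta|\le B.\tag{S11}$$

Let $\mathcal L$ be an independent random integer with $\mathbb P(\mathcal L>\ell)=\rho_\ell$ for $\ell<K$ and $\mathbb P(\mathcal L>K)=0$. Then $N\le\mathcal L\le K$.

**The chain and its spectrum.** A *run* executes independent blocks and stops after $\mathcal L$ segments, at which point the chain starts a new run. A state records the number of the current segment, the value of $j$ in the current block, and the position within the segment. At the end of segment $\ell$, the chain restarts with probability $\mathbb P(\mathcal L=\ell\mid\mathcal L\ge\ell)$. The number of states is

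$$2nNK=O(\gamma^{24}e^\gamma\ln\gamma).\tag{S12}$$

The jump matrix is the sum of an acyclic part and a rank-one restart term. The matrix determinant lemma gives

$$\det(\sigma+2\pi ikV-Q)=(1-\Psi)\prod_{\text{states}}(q+\sigma+2\pi ikv),$$

where $\Psi$ is the weight of a run. The product does not vanish in the strip, so it remains to locate the zeros of $1-\Psi$.

*1) Modes with $k\neq0$*—Every run contains at least one complete block. By Eq. (S10),

$$|\Psi|\le\mathbb E\,|p|^{\lfloor\mathcal L/N\rfloor}B^N<1,$$

so there are no eigenvalues in the strip.

*2) Modes with $k=0$*—Now $z_0=z_1=z$, and both segment types have exactly the same weight $\zeta=\mathbb E\,z^{n+Z}$. Hence

$$1-\Psi=1-\mathbb E\,\zeta^{\mathcal L}=(1-\zeta)\sum_{\ell<K}\rho_\ell\zeta^\ell.$$

By Eq. (S11), a zero requires $\zeta=1$, and thus $|z|\ge1$. Then $|q+\sigma|\le q$, which implies $|\sigma|^2\le2q\gamma$ and $n|z-1|=O(\gamma^{-5/2})$. All powers $z^i$ with $i<2n$ therefore have positive real part. The identity

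$$\zeta-1=(z-1)\,\mathbb E\sum_{i=0}^{n+Z-1}z^i$$

shows that the only zero is $\sigma=0$ and that it is simple.

We conclude that $\Gamma(Q,V)\ge\gamma$. For large $M$, take $\gamma=\lceil\ln M-25\ln\ln M\rceil$. By Eq. (S12), the chain has at most $M$ states, so $c_M\ge\gamma$. This completes the proof of Result 1.
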